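\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\sA}{\mathsf A}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}

\title{\bf Adapted Adjoint Processes in Quasi-Polynomial Time:\\ Matching Bounds for Linear-Quadratic Control\\ with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic optimal control has two adjoint processes. The non-adapted one is computed path by path. The adapted one solves a backward stochastic differential equation, and known guarantees for computing it either presuppose a good function class or grow exponentially with the dimension, the horizon, or the conditioning. We determine its cost for linear-quadratic problems with random, possibly path-dependent coefficients and control in the drift. Let $s$ bound the dimension, the horizon, the coefficients, their mean-square H\"older constants in time, the mean square of the adapted solution, and the inverse accuracy. We show that $s^{O(\log s)}$ simulated paths and arithmetic operations suffice to compute the initial value of the adapted adjoint, without convexity, open-loop stability, or function approximation. We also show that every randomized algorithm needs $s^{\Omega(\log s)}$ paths in the worst case, even for smooth convex problems. The upper bound extends to all bounded, well-conditioned linear forward-backward systems in discrete time. The algorithm alternates policy evaluation with analytic continuation in a complex parameter.
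\end{abstract}

\section{Introduction}

Gradient methods for stochastic optimal control (SOC), including those that fine-tune diffusion models, rest on one of two adjoint processes. The \emph{non-adapted} adjoint, used in adjoint matching~\cite{am}, comes from solving a backward differential equation along one simulated path. The \emph{adapted} adjoint of the maximum principle~\cite{yz} solves a backward stochastic differential equation (BSDE) and determines the optimal control. Mei and Taghvaei~\cite{mt} compare the two, argue for the adapted process, and compute it by time reversal and regression, building on their linear-quadratic study~\cite{mtlq}. They also point out that adaptedness is what makes this process hard to simulate. How many simulated paths does adaptedness cost?

The available answers are conditional or exponential. Guarantees for regression and deep BSDE methods~\cite{glw,hl,mt} depend on how well a chosen function class approximates the solution. Scenario trees and nested stochastic approximation have bounds exponential in the number of time steps~\cite{sn,lz}. Cutting-plane bounds can be polynomial in the horizon, but are then exponential in the dimension~\cite{lec}. Multilevel Picard methods are polynomial in dimension and inverse accuracy when the horizon and Lipschitz constant are fixed, with constants at least exponential in their product~\cite{mlp}. Gradient methods that evaluate adapted iterates on demand have bounds exponential in the number of iterations~\cite{zj}.

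We answer the question for linear-quadratic (LQ) control with random coefficients. This problem goes back to Bismut~\cite{bis}; see~\cite{tang,lt} for its theory. It is also the local model of a nonlinear SOC problem along a random trajectory. Its feedback matrix solves a nonlinear BSDE, the stochastic Riccati equation, so plain Monte Carlo does not apply. We let all parameters grow together and bound them by one number $s$. To our knowledge, every earlier bound covering this class is exponential in a power of $s$, and no superpolynomial lower bound was known for it.

We prove three results, under the boundedness and time-regularity assumptions stated below. (i)~The initial value of the adapted adjoint can be computed with $s^{O(\log s)}$ paths and operations and polynomial memory. (ii)~Every randomized algorithm needs $s^{\Omega(\log s)}$ paths in the worst case, however the paths are generated and processed. (iii)~The upper bound holds for every bounded, well-conditioned linear forward-backward system in discrete time, and there the whole solution is produced causally along the observed noise.

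The proofs draw on several known ideas. Policy evaluation is Newton's method for the Riccati equation and squares the error~\cite{kle,hew}. The analysis of Newton's method on derivation trees~\cite{ekl} suggested that logarithmically many rounds might suffice. Extrapolation of analytic functions is used in~\cite{bar,dt}, and resampling is standard for particle methods~\cite{dm}. The new step is to spend the accuracy gained in each Newton round on an extrapolation that moves a constant fraction of the way to the target problem. The lower bound uses a finite-field variant of a construction of Girish and Servedio~\cite{gs}. We iterate it as in recursive quantum query separations~\cite{bv,zkh}, analyze it by a simulation argument in the spirit of~\cite{glss}, and embed it in a control problem.

Sec.~\ref{sec:prob} states the problem and the main theorem. Sec.~\ref{sec:adj} reduces the adjoint equations to a linear system with conditional expectations. Sec.~\ref{sec:method} gives the algorithm and its analysis, and Sec.~\ref{sec:lower} proves the lower bound.

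\section{Problem Formulation}\label{sec:prob}

Let $W$ be an $n$-dimensional Wiener process with filtration $\F_t$. Consider the dynamics and objective
\begin{gather}
\ud X_t=(A_tX_t+B_tU_t)\ud t+\sum_{i=1}^n C^i_tX_t\ud W^i_t,\qquad X_0=x,\label{eq:dyn}\\
\frac12\,\E\Big[X_T^\top GX_T+\int_0^T\big(X_t^\top Q_tX_t+|U_t|^2\big)\ud t\Big].\label{eq:cost}
\end{gather}
The control $U$ and the $n\times n$ coefficients $A,B,C^i,Q$ are progressively measurable functions of the Wiener path, and $G$ is $\F_T$-measurable. The matrices $Q_t$ and $G$ are symmetric and may be indefinite. Affine terms and additive noise are included by appending a constant coordinate to the state. For example, linearizing the fine-tuning dynamics of~\cite{mt} along the pre-trained process $\ud X^o=f\ud t+g\ud W$ gives~\eqref{eq:dyn}. There $A_t=\frac{\partial f}{\partial x}(t,X^o_t)$, $B_t=g(t,X^o_t)$, and $C^i_t$ is the Jacobian of the $i$-th column of $g$.

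The first-order condition is $U_t=-B_t^\top Y_t$, where the adapted adjoint $(Y,Z)$ solves
\begin{equation}\label{eq:fbsde}
\begin{aligned}
\ud X_t&=(A_tX_t-B_tB_t^\top Y_t)\ud t+\textstyle\sum_iC^i_tX_t\ud W^i_t,&X_0&=x,\\
-\ud Y_t&=\big(A_t^\top Y_t+\textstyle\sum_iC_t^{i\top}Z^i_t+Q_tX_t\big)\ud t-\sum_iZ^i_t\ud W^i_t,\quad&Y_T&=GX_T.
\end{aligned}
\end{equation}
For $s\ge3$, we say that the problem has \emph{size} $s$ if the following hold.
\begin{itemize}
\item[(A1)] $n\le s$, $1\le T\le s$, and all coefficients have operator norm at most $s$ on every path.
\item[(A2)] $\E[\|\Xi_t-\Xi_r\|^2\mid\F_r]\le s(t-r)$ for $r\le t$ and each $\Xi\in\{A,B,C^i,Q\}$.
\item[(A3)] For each unit vector $x$, \eqref{eq:fbsde} has an adapted solution with $\E\int_0^T(|X_t|^2+|Y_t|^2+|Z_t|^2)\ud t\le s$.
\end{itemize}
For square-integrable solutions started from $x$ and $x'$, It\^o's formula gives
\begin{equation}\label{eq:sym}
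x'^\top Y_0=\E\Big[X_T'^\top GX_T+\int_0^T\big(X_t'^\top Q_tX_t+Y_t'^\top B_tB_t^\top Y_t\big)\ud t\Big]=x^\top Y_0'.
\end{equation}
Hence $Y_0$ is uniquely determined by $x$. When $Q,G\succeq0$, the number $x^\top Y_0$ is twice the optimal cost.

An algorithm learns about the coefficients by \emph{queries}: it names a path of $W$ and receives the coefficients along that path. In particular, one query suffices to compute a non-adapted adjoint. When counting operations, we charge one unit for an arithmetic operation on real numbers or for a random draw, such as a segment of a Wiener path. All constants implied by $O(\cdot)$ are universal.

\begin{theorem}\label{thm:main}
\emph{(a)} There is a randomized algorithm that, given $s$, a unit vector $x$ and a problem of size $s$, returns $Y_0$ with error at most $1/s$, with probability at least $1-1/s$. It uses $s^{O(\log s)}$ queries and operations, and stores $s^{O(1)}$ numbers and path segments.

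\emph{(b)} There is $c>0$ such that, for all large $s$, every randomized algorithm that attains this error with probability at least $2/3$ on all problems of size $s$ makes at least $s^{c\log s}$ queries in expectation on one of them. This holds even if $A=C^i=Q=0$, $B$ is deterministic with $\|B_t\|\le1$, and $0\preceq G\preceq I$ is a smooth function of $O(\log s)$ increments of $W$.
\end{theorem}

\begin{remark}
Assumption (A3) concerns only the adapted solution. The open-loop transition matrix, which propagates the non-adapted adjoint, may be as large as $e^{s^2}$. Suppose, for instance, that (A1) holds, $Q_t\succeq I/s$, $G\succeq0$, and the Riccati solution satisfies $P_t\preceq sI$. Then $Y_t=P_tX_t$~\cite{tang}, and~\eqref{eq:sym} bounds $\E\int|X_t|^2\ud t$ and $\E|Y_T|^2$ by $s^2$. It\^o's formula for $|Y_t|^2$ bounds $Z$, so (A3) holds with $s^{O(1)}$ in place of $s$.
\end{remark}

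\section{Adjoint processes}\label{sec:adj}

In this section we express adaptedness by a projection and reduce~\eqref{eq:fbsde} to a symmetric system in discrete time.

\subsection{Notations}
Let $\omega=(\omega_1,\dots,\omega_N)$ consist of independent random elements that can be sampled. We call $\omega_{\le k}$ a \emph{history}, and $\E_k$ integrates out $\omega_{k+1},\dots,\omega_N$. Split $\mathbb C^D$ into nonempty blocks numbered $0,\dots,N$, so that $N<D$. A random vector $\zeta=(\zeta_0,\dots,\zeta_N)$ is \emph{adapted} if each $\zeta_k$ is a function of $\omega_{\le k}$. The square-integrable adapted vectors form a Hilbert space $\mathbb L$ with $\|\zeta\|^2=\E|\zeta|^2$. The orthogonal projection onto it is
\[
(\Pi\zeta)_k=\E_k[\zeta_k].
\]
A vector in block $0$ is regarded as an element of $\mathbb L$ by padding with zeros. A bounded random matrix $\sA$ defines an operator $\Pi\sA$ on $\mathbb L$ whose adjoint is $\Pi\sA^*$. The symbol $\top$ denotes transposition without conjugation, and \emph{symmetric} means $S=S^\top$, also for complex matrices.

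\subsection{Non-adapted and adapted systems}
Given a real random matrix $\sA$ and vector $\mathsf b$, compare the equations
\begin{equation}\label{eq:lin}
\sA(\omega)\zeta(\omega)=\mathsf b(\omega)\qquad\text{and}\qquad\Pi\sA\zeta=\Pi\mathsf b,\quad\zeta\in\mathbb L.
\end{equation}
The first is solved separately for each $\omega$. The second couples all realizations of the noise, and it is the general linear forward-backward system in discrete time. One example is the Newton step for a time-discretized nonlinear SOC problem. There $\sA$ and $-\mathsf b$ are the Hessian and gradient of the sample objective at the current control, both obtained by pathwise differentiation. In this setting a query returns $\sA(\omega)$ and $\mathsf b(\omega)$.

\begin{theorem}\label{thm:lin}
Let $s\ge3$. Suppose that $D\le s$, that $\|\sA(\omega)\|,|\mathsf b(\omega)|\le s$ for all $\omega$, and that $\Pi\sA$ has an inverse on $\mathbb L$ of norm at most $s$. Let $\zeta$ be the adapted solution in~\eqref{eq:lin}. There is a randomized algorithm that observes a random $\omega$ sequentially, outputs $\hat\zeta_k$ after seeing $\omega_{\le k}$, and satisfies $\mathbb P(|\hat\zeta-\zeta|>1/s)\le1/s$. It uses $s^{O(\log s)}$ queries and operations.
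\end{theorem}

The proof is in Sec.~\ref{sec:iter}.

\subsection{Relationship between the continuous and discrete systems}
Gr\"onwall's inequality would give a discretization error with a constant exponential in $s$. We avoid it by a small imaginary regularization. Write $a\lesssim b$ for $a\le s^{O(1)}b$.

Let $\Delta=T/N\le1$ and $t_k=k\Delta$. Let $\omega_{k+1}$ be the path of increments of $W$ on $[t_k,t_{k+1}]$, and write $A_k=A_{t_k}$, and so on. Let $\hat w^i_k$ be the increment $w^i_k=W^i_{t_{k+1}}-W^i_{t_k}$ clipped to $[-1,1]$. It has mean zero, and $\E|\hat w_k^i-w_k^i|^2\le\E|w^i_k|^6=15\Delta^3$. Put $F_k=I+\Delta A_k+\sum_iC^i_k\hat w^i_k$. For free variables $y,X_k,Y_k,M_k\in\R^n$, define
\begin{align*}
\mathcal L={}&y^\top(x-X_0)+\tfrac12X_N^\top GX_N\\
&+\sum_{k=0}^{N-1}\Big[(Y_k+M_{k+1})^\top(F_kX_k-X_{k+1})+\tfrac\Delta2X_k^\top Q_kX_k-\tfrac\Delta2|B_k^\top Y_k|^2\Big].
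\end{align*}
Collect $y$, $\sqrt\Delta X_k$, $\sqrt\Delta Y_k$ and $M_k$ into a vector $\zeta$. Each variable goes in the block given by its index, and $y$ goes in block $0$. Then
\[
\mathcal L=e_x^\top\zeta-\tfrac12\zeta^\top\sH\zeta,
\]
where $e_x$ equals $x$ in the position of $y$ and is zero elsewhere. The matrix $\sH(\omega)$ is real symmetric and is determined by one query. Its norm and dimension are $\lesssim1/\Delta$.

\begin{proposition}\label{prop:disc}
Assume (A1)--(A3), and let $|x|=1$ and $\gamma=\sqrt\Delta$. The $y$-component of $(\Pi\sH-\ii\gamma)^{-1}e_x$ is within $s^{O(1)}\gamma$ of $Y_0$.
\end{proposition}

\begin{proof}
Build $\zeta^x\in\mathbb L$ from the solution in (A3) by taking $y=Y_0$, $X_k=X_{t_k}$, $Y_k=Y_{t_k}$ and $M_{k+1}=Y_{t_{k+1}}-Y_{t_k}$. We first bound $\zeta^x$ and the residual $r^x=e_x-\Pi\sH\zeta^x$.

Inserting (A3) into the integral form of~\eqref{eq:fbsde} gives $\sup_t\E|X_t|^2\lesssim1$, and then $\sup_t\E|Y_t|^2\lesssim1$. Below, integrals are over $[t_k,t_{k+1}]$. Put $\sigma_k=\Delta+\E\int|Z_t|^2\ud t$, so that $\sum_k\sigma_k\le2s$. For $t$ in this interval, \eqref{eq:fbsde} and (A2) give
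\begin{equation}\label{eq:inc}
\E|\Xi_tX_t-\Xi_kX_k|^2\lesssim\Delta,\qquad\E|\Xi_t^\top Y_t-\Xi_k^\top Y_k|^2\lesssim\sigma_k,\qquad\Xi\in\{I,A,BB^\top,C^i,Q\}.
\end{equation}
In particular $\|\zeta^x\|\lesssim1$.

The derivatives of $\mathcal L$ in $y$ and $X_N$ vanish at $\zeta^x$. The projected derivatives in $M_{k+1}$, $Y_k$ and $X_k$ are
\begin{align*}
r^M_k&=F_kX_k-X_{k+1}\\
&=\int(A_kX_k-AX+BB^\top Y)\ud t+\sum_i\int(C^i_kX_k-C^iX)\ud W^i+\sum_iC^i_kX_k(\hat w^i_k-w^i_k),\\
r^Y_k&=\E_k[r^M_k]-\Delta B_kB_k^\top Y_k=\E_k\int(A_kX_k-AX+BB^\top Y-B_kB_k^\top Y_k)\ud t,\\
r^X_k&=\E_k[F_k^\top Y_{t_{k+1}}]-Y_k+\Delta Q_kX_k\\
&=\E_k\int\Big(A_k^\top Y_{t_{k+1}}-A^\top Y+Q_kX_k-QX+\sum_i(C^i_k-C^i)^\top Z^i\Big)\ud t\\
&\quad+\sum_iC_k^{i\top}\,\E_k\Big[(\hat w^i_k-w^i_k)Y_{t_{k+1}}-w^i_k\int\beta\ud t\Big].
\end{align*}
Here $\beta=A^\top Y+\sum_iC^{i\top}Z^i+QX$, and we used $\E_k[w^i_kY_{t_{k+1}}]=\E_k[\int Z^i\ud t-w^i_k\int\beta\ud t]$. Note that $\E\int|\beta|^2\ud t\lesssim\sigma_k$. By~\eqref{eq:inc}, (A2), It\^o's isometry and the conditional Cauchy--Schwarz inequality,
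\[
\E|r^M_k|^2\lesssim\Delta^2,\qquad\E|r^Y_k|^2+\E|r^X_k|^2\lesssim\Delta^2\sigma_k.
\]
Accounting for the scaling of the variables,
\[
\|r^x\|^2=\sum_k\E\big[|r^M_k|^2+\Delta^{-1}|r^Y_k|^2+\Delta^{-1}|r^X_k|^2\big]\lesssim\Delta=\gamma^2.
\]

Let $R=(\Pi\sH-\ii\gamma)^{-1}$. Since $\Pi\sH$ is self-adjoint, $\|R\|\le1/\gamma$ and $\|R^*\Pi\sH\|\le1$. For every real unit vector $x'$ we therefore have $\|R^*e_{x'}\|\le\|\zeta^{x'}\|+\|r^{x'}\|/\gamma\lesssim1$. Finally $Re_x-\zeta^x=R(r^x+\ii\gamma\zeta^x)$, so
\[
|\langle e_{x'},Re_x\rangle-x'^\top Y_0|\le\|R^*e_{x'}\|\,\big(\|r^x\|+\gamma\|\zeta^x\|\big)\lesssim\gamma.\qedhere
\]
\end{proof}

\section{Proposed methodology}\label{sec:method}

Both upper bounds will follow from an algorithm for the equation
\begin{equation}\label{eq:core}
(I-z\,\Pi\sM)\zeta=e,\qquad\zeta\in\mathbb L.
\end{equation}
Here $\sM(\omega)$ is complex symmetric with $\|\sM(\omega)\|\le1$, $e$ is a unit vector in block $0$, and $|z|<1$. The equation is trivial at $z=0$, and we need it for $z$ close to $1$. Throughout the section, fix an integer $p\ge\max(16,D)$ and put $\delta=p^{-42}$.

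\subsection{Riccati recursion with a complex parameter}
Let $S$ act on blocks $0,\dots,k$, with $k\ge1$ and $\|S\|<1$. Partition it so that index $1$ refers to blocks $0,\dots,k-1$ and index $2$ to block $k$. Define
\[
K(S)=(I-S_{22})^{-1}S_{21},\qquad\Gamma(S)=\begin{bmatrix}I\\K(S)\end{bmatrix},\qquad\Lambda(S)=S_{11}+S_{12}K(S).
\]
The matrix $K$ is a feedback gain, and $\Gamma$ appends block $k$ to the earlier blocks. Direct computation gives
\begin{equation}\label{eq:id}
S\,\Gamma(S)=\begin{bmatrix}\Lambda(S)\\K(S)\end{bmatrix},\qquad(I-S)\,\Gamma(S)=\begin{bmatrix}I-\Lambda(S)\\0\end{bmatrix}.
\end{equation}
The Riccati recursion is
\begin{equation}\label{eq:ric}
S_N(z)=z\sM,\qquad S_{k-1}(z)=\E_{k-1}\big[\Lambda(S_k(z))\big].
\end{equation}

\begin{proposition}\label{prop:ric}
At every history, $S_k(z)$ is well defined, symmetric and holomorphic for $|z|<1$, and $\|S_k(z)\|\le|z|$. The solution of~\eqref{eq:core} is given by $\zeta_0=(I-S_0)^{-1}e$ and $\zeta_{\le k}=\Gamma(S_k)\zeta_{\le k-1}$.
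\end{proposition}

\begin{proof}
The first identity in~\eqref{eq:id} gives $|\Lambda v|^2+|Kv|^2\le\|S\|^2(|v|^2+|Kv|^2)$, so $\|\Lambda(S)\|\le\|S\|$. Both $\Lambda$ and expectation thus preserve symmetry, holomorphy and the norm bound.

By the second identity and backward induction, $\E_k[(I-z\sM)\zeta]$ equals $(I-S_k)\zeta_{\le k}$ padded with zeros. Its $k$-th block is zero for $k\ge1$ and is $e$ for $k=0$. The solution is unique because $\|z\Pi\sM\|<1$.
\end{proof}

Direct simulation of~\eqref{eq:ric} nests $N$ conditional expectations. We will reduce the depth of nesting to $O(\log p)$.

\subsection{Policy evaluation}
Fix $|z|\le1-1/p$. Suppose that at each stage $j$ we receive a matrix $\hat S_j$, depending on $\omega_{\le j}$ and on fresh randomness, with $\|\hat S_j-S_j\|\le\delta$. From a fixed history $\omega_{\le k}$ and vector $v_k$, run the closed loop
\begin{equation}\label{eq:loop}
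v_j=\Gamma(\hat S_j)v_{j-1},\qquad j=k+1,\dots,N.
\end{equation}

\begin{proposition}\label{prop:loop}
The closed loop satisfies $|v_{j-1}|\le|v_j|\le2p|v_{j-1}|$ and
\begin{gather}
\E|v_N|^2\le4p|v_k|^2,\label{eq:stab}\\
\big|\E[v_N^\top(I-z\sM)v_N]-v_k^\top(I-S_k)v_k\big|\le\tfrac12p^8\delta^2|v_k|^2.\label{eq:bias}
\end{gather}
If $u_j=\Gamma(S_j)u_{j-1}$ is the exact closed loop driven by the same noise, then
\begin{equation}\label{eq:track}
(\E|v_N-u_N|^2)^{1/2}\le p|v_k-u_k|+p^5\delta|v_k|.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Theta_j=K(\hat S_j)-K(S_j)$. Dropping the index $j$, we have $\|K(S)\|\le p$ and
\[
\Theta=(I-\hat S_{22})^{-1}\big[(\hat S-S)_{21}+(\hat S-S)_{22}K(S)\big],\qquad\text{so}\quad\|\Theta\|\le4p^2\delta\le p^{-3}.
\]
The one-step bounds follow, since $v_j$ contains $v_{j-1}$ as a subvector.

Define norms by $|v|_j^2=\operatorname{Re}\,v^*(I-S_j)v$. They satisfy $|v|^2/p\le|v|_j^2\le2|v|^2$. By~\eqref{eq:id}, $\Gamma^*(I-S)\Gamma=I-\Lambda$, and hence
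\begin{equation}\label{eq:iso}
\E_{j-1}|\Gamma(S_j)v|_j^2=|v|_{j-1}^2.
\end{equation}
Also $|v|\le|\Gamma(S_j)v|\le\sqrt p\,|\Gamma(S_j)v|_j$, so $|\Gamma(\hat S_j)v|_j\le(1+\sqrt{2p}\,p^{-3})|\Gamma(S_j)v|_j$. Since $(1+\sqrt{2p}\,p^{-3})^{2N}\le2$, we get $\E|v_N|_N^2\le2|v_k|_k^2$, which implies~\eqref{eq:stab}.

For~\eqref{eq:bias} we use transposes in place of adjoints. By~\eqref{eq:id} and the symmetry of $S$, the terms linear in $\Theta$ vanish:
\[
\Gamma(\hat S)^\top(I-S)\Gamma(\hat S)=I-\Lambda(S)+\Theta^\top(I-S_{22})\Theta.
\]
Telescoping $\E[v_j^\top(I-S_j)v_j]$ bounds the left side of~\eqref{eq:bias} by $N\cdot2(4p^2\delta)^2\cdot4p|v_k|^2\le128p^6\delta^2|v_k|^2$. This suffices because $p\ge16$.

Finally, let $a_j=(\E|v_j-u_j|_j^2)^{1/2}$. By~\eqref{eq:iso} and~\eqref{eq:stab}, $a_j\le a_{j-1}+\sqrt2\cdot4p^2\delta\cdot2\sqrt p\,|v_k|$. Summing and returning to the Euclidean norm gives~\eqref{eq:track}.
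\end{proof}

By~\eqref{eq:bias}, evaluating the policy squares the error. However, \eqref{eq:stab} controls only the first moment of the sample cost, and its variance can be exponentially large. Resampling removes this difficulty.

Call a randomized routine \emph{accurate at $z$} if, given any stage $j$ and history, it returns $S_j(z)$ within $\delta$, except with probability at most $\delta^5$.

\begin{proposition}\label{prop:newton}
Let $|z|\le1-1/p$. Using at most $\delta^{-6}$ calls to a routine that is accurate at $z$, and $p^{O(1)}$ further queries and operations, one can compute $S_k(z)$ at any given history within $p^{10}\delta^2$, except with probability at most $\delta^6$.
\end{proposition}

\begin{proof}
We first estimate $v^\top(I-S_k)v$ for a real unit vector $v$. Start $L=\delta^{-4}$ particles, each carrying the given history and the vector $v$. At stage $j=k+1,\dots,N$, let $v^1,\dots,v^L$ be the current vectors and let $\mu=\frac1L\sum_a|v^a|^2$. Generate $L$ new particles independently as follows:
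\begin{enumerate}
\item Choose an ancestor $a$ with probability $|v^a|^2/(L\mu)$.
\item Extend its history by a fresh $\omega_j$, and call the routine to obtain $\hat S_j$.
\item Give the new particle the vector $\Gamma(\hat S_j)\sqrt\mu\,v^a/|v^a|$.
\end{enumerate}
At the end, output the average over particles of $(v^a)^\top(I-z\sM)v^a$.

For the analysis, replace every answer whose error exceeds $\delta$ by the exact matrix. This changes the run with probability at most $NL\delta^5\le1/8$, and Proposition~\ref{prop:loop} now applies. For a particle at stage $j$, let $\psi_j$ and $\kappa_j$ be the expectations of $v_N^\top(I-z\sM)v_N$ and $|v_N|^2$ under~\eqref{eq:loop}, started from that particle. Both are homogeneous of degree two in its vector $v^a$, and
\[
|v^a|^2\le\kappa_j\le4p|v^a|^2,\qquad|\psi_j|\le2\kappa_j.
\]
Let $\bar\psi_j$ and $\bar\kappa_j$ be their averages over the particles. By homogeneity, the rescaling in step 3 cancels the weight in step 1. Hence both averages are martingales, and $\bar\psi_N$ is the output.

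Since $\mu\le\bar\kappa_{j-1}$, each new particle has $\kappa_j\le16p^3\bar\kappa_{j-1}$ and $|\psi_j|\le32p^3\bar\kappa_{j-1}$. Conditional independence gives $\E\bar\kappa_j^2\le(1+256p^6/L)\,\E\bar\kappa_{j-1}^2$. As $\bar\kappa_k\le4p$, it follows that $\E\bar\kappa_j^2\le48p^2$ for all $j$. Therefore
\[
\E|\bar\psi_N-\bar\psi_k|^2\le N\cdot(32p^3)^2\cdot48p^2/L\le p^{13}\delta^4.
\]
By Chebyshev's inequality and~\eqref{eq:bias}, the original run has error at most $p^8\delta^2$ with probability at least $1-4p^{-3}-1/8\ge3/4$.

Repeat the run $1/\delta$ times and take medians of the real and imaginary parts. By Hoeffding's inequality, the error is at most $\sqrt2p^8\delta^2$, except with probability $e^{-1/(8\delta)}$. Do this for the coordinate vectors and their normalized pairwise sums. Polarization recovers each entry of the symmetric matrix $S_k$ within $2\sqrt2p^8\delta^2$, and hence the matrix within $p^{10}\delta^2$. The failure probability is at most $p^2e^{-1/(8\delta)}\le\delta^6$, and the number of calls is at most $p^3\delta^{-5}$.
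\end{proof}

\subsection{Analytic continuation}
The improved accuracy can be exchanged for a larger range of $z$.

\begin{proposition}\label{prop:cont}
Let $S$ be a holomorphic matrix function with $\|S\|\le1$ on the unit disc, and let $0<r\le1-1/p$. Let $m$ be the least positive integer with $r^m\le\delta^{4/3}$; then $m\le p^3$. Suppose that a matrix polynomial $\hat S$ of degree less than $m$ is within $p^{10}\delta^2$ of $S$ at the points $r^{3/2}e^{2\pi\ii a/m}$, $a=1,\dots,m$. Then $\|\hat S(z)-S(z)\|\le\delta$ for all $|z|\le r$.
\end{proposition}

\begin{proof}
We have $m\le1+56p\ln p\le p^3$. Let $S^\circ$ be the Taylor polynomial of $S$ of degree $m-1$. By Cauchy's estimate, $\|S(z)-S^\circ(z)\|\le p|z|^m$ for $|z|\le r$. Write $\hat S-S^\circ=\sum_{l<m}c_lz^l$. Discrete Fourier inversion at the given points yields $\|c_l\|r^{3l/2}\le p^{10}\delta^2+pr^{3m/2}$. Minimality of $m$ gives $r^{-(m-1)/2}\le\delta^{-2/3}$. Thus, for $|z|\le r$,
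\[
\|\hat S(z)-S(z)\|\le m\delta^{-2/3}(p^{10}\delta^2+p\delta^2)+p\delta^{4/3}\le p^{14}\delta^{4/3}=\delta.\qedhere
\]
\end{proof}

\subsection{Recursive procedure and its complexity analysis}\label{sec:iter}
Put $r_0=1-1/p$ and $r_{l+1}=r_l^{3/2}$. Algorithm~\ref{alg} alternates the two preceding steps.

\begin{algorithm}[htbp]
\caption{Riccati solver at level $l$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $|z|\le r_l$, a stage $k$, and a history $\omega_{\le k}$.
\STATE If $r_l\le\delta$, return the zero matrix.
\STATE Let $m$ be the least positive integer with $r_l^m\le\delta^{4/3}$.
\FOR{$a=1,\dots,m$}
\STATE Set $z_a=r_{l+1}e^{2\pi\ii a/m}$.
\STATE Estimate $S_k(z_a)$ by Proposition~\ref{prop:newton}, using the level $l+1$ solver as the routine.
\ENDFOR
\STATE \textbf{Output:} the value at $z$ of the polynomial of degree less than $m$ through these estimates.
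\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Let $\sH$ be a real symmetric random matrix with $\|\sH\|\le a$, let $0<\gamma\le1\le a$, and assume $p\ge4a^2/\gamma^2$. For a unit vector $e$ in block $0$, the vector $(\Pi\sH-\ii\gamma)^{-1}e$ can be computed causally along the observed noise, within $1/p$, except with probability $1/p$. This takes $p^{O(\log p)}$ queries and operations and $p^{O(1)}$ storage.
\end{proposition}

\begin{proof}
Put $\theta=\gamma/(2a^2)$, and define the symmetric matrix $\sM$ by $r_0\sM=(1-\theta\gamma)I-\ii\theta\sH$. With $t=\gamma^2/a^2\le1$,
\[
\|r_0\sM\|^2\le(1-t/2)^2+t/4\le1-t/2\le r_0^2.
\]
So $\|\sM\|\le1$, and $(\Pi\sH-\ii\gamma)^{-1}=\ii\theta(I-r_0\Pi\sM)^{-1}$. As $\theta\le1$, it suffices to solve~\eqref{eq:core} at $z=r_0$.

We claim that the level $l$ solver is accurate at every $|z|\le r_l$. If $r_l\le\delta$, this follows from $\|S_k(z)\|\le|z|$. Otherwise it follows from the claim at level $l+1$ by Propositions~\ref{prop:newton} and~\ref{prop:cont}, since $m\delta^6\le\delta^5$.

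We have $r_l\le\exp(-(3/2)^l/p)$, so the recursion stops once $(3/2)^l\ge42p\ln p$. Its depth is therefore $O(\log p)$. Each call makes at most $\delta^{-7}$ calls at the next level and does $p^{O(1)}$ other work. This gives the cost bound. Only one call per level is active at a time, which gives the storage bound.

Now call the level $0$ solver at each observed history. Set $v_0=(I-\hat S_0)^{-1}e$ and run~\eqref{eq:loop}. As before, we may replace inaccurate answers by exact ones, at a cost of $p\delta^5$ in probability. Then $|v_0|\le2p$ and $|v_0-\zeta_0|\le2p^2\delta$. Proposition~\ref{prop:ric} and~\eqref{eq:track} give $\E|v_N-\zeta|^2\le p^{14}\delta^2$, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $N=s^{O(1)}$ so that the error in Proposition~\ref{prop:disc} is at most $1/(2s)$. Then $D$, $\|\sH\|$ and $1/\gamma$ are at most $s^{O(1)}$. Apply Proposition~\ref{prop:solve} with $2s\le p\le s^{O(1)}$, and return the real part of the $y$-component.
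\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Add one coordinate to block $0$, and then double every block, setting
\[
\sA'=\begin{bmatrix}1&0\\-\mathsf b&\sA\end{bmatrix},\qquad\sH=\begin{bmatrix}0&\sA'^\top\\\sA'&0\end{bmatrix}.
\]
We have $\Pi\sA'(1,\zeta)=(1,0)$. Hence $\zeta$ is a subvector of $(\Pi\sH)^{-1}e$ for a coordinate vector $e$ in block $0$. By the triangular structure, $\|(\Pi\sH)^{-1}\|=\|(\Pi\sA')^{-1}\|\le1+s+s^2$. Self-adjointness gives
\[
\|(\Pi\sH-\ii\gamma)^{-1}e-(\Pi\sH)^{-1}e\|\le\gamma(1+s+s^2)^2.
\]
Take $\gamma=s^{-10}$, and apply Chebyshev's inequality and Proposition~\ref{prop:solve} with $p=s^{O(1)}$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We hide a sign in the leaves of a tree, and then build a control problem whose optimal cost reveals that sign. Fix an integer $h\ge1$ and put $q=4^h$.

\subsection{A random tree of signs}
Let $\mathbb F$ be the field with $q$ elements and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. The matrix $\mathcal W_{\nu\mu}=\chi(\mu_1\nu_1+\mu_2\nu_2)/q$, indexed by $\mu,\nu\in\mathbb F^2$, is orthogonal.

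Consider a tree of depth $h$. Every internal node has a \emph{left} child for each $\mu\in\mathbb F^2$ and a \emph{right} child for each $\nu\in\mathbb F^2$. Give the root a uniform random sign. At a node with sign $b$, draw $a,c\in\mathbb F$ and $\eta:\mathbb F\to\{\pm1\}$ uniformly and independently. Assign to its children the \emph{keys}
\[
\lambda(\mu)=\mu_2+a\mu_1,\qquad\lambda'(\nu)=c+\nu_1+a\nu_2,
\]
and the signs
\[
\mathbf f(\mu)=\chi\big(\mu_1(\lambda(\mu)+c)\big)\,\eta(\lambda(\mu)),\qquad\mathbf g(\nu)=b\,\chi\big(\nu_2\lambda'(\nu)\big)\,\eta(\lambda'(\nu)).
\]
These are a Maiorana--McFarland bent function and, up to sign, its dual, as in~\cite{gs}. Substituting $t=\lambda(\mu)$ and using characteristic two, we obtain
\begin{equation}\label{eq:bent}
(\mathcal W\mathbf f)(\nu)=\frac1q\sum_t\eta(t)\chi(t\nu_2)\sum_{\mu_1}\chi\big(\mu_1(t+\lambda'(\nu))\big)=b\,\mathbf g(\nu).
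\end{equation}

\begin{proposition}\label{prop:tree}
An algorithm that reads signs of leaves and finds the sign of the root with probability at least $2/3$ reads at least $\frac13(\sqrt q/3)^h$ leaves in expectation.
\end{proposition}

\begin{proof}
Take an algorithm that reads signs at depth $j$, never the same one twice, and makes $n_j$ reads in expectation. We simulate it exactly by one that reads signs at depth $j-1$.

The simulator draws $(a,c)$ privately for each parent node. It answers reads of that node's children with fresh uniform signs until it \emph{opens} the node. It does so at the first read whose key equals an earlier key of that node, or at the $\sqrt q$-th read of that node's children, whichever comes first. On opening, it reads the node's sign $b$. It defines $\eta$ at the earlier keys to agree with the earlier answers, and draws the rest of $\eta$ uniformly. It answers this read and all later ones by the formulas for $\mathbf f$ and $\mathbf g$. The simulation has the correct law because, given $(b,a,c)$, children with distinct keys have independent uniform signs.

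Two distinct children share a key for at most $q$ of the $q^2$ pairs $(a,c)$. Suppose that a node is unopened after $i<\sqrt q$ reads. The run so far has depended on its pair $(a,c)$ only through the absence of repeated keys. This pair is therefore conditionally uniform on a set of at least $q^2-\binom i2q\ge q^2/2$ values. The next read repeats a key with probability at most $2i/q\le2/\sqrt q$. In addition, at most one opening per $\sqrt q$ reads is caused by the count. Hence $n_{j-1}\le3n_j/\sqrt q$.

After $h$ simulations, we have an algorithm that reads the root with probability at most $(3/\sqrt q)^hn_h$. If it does not read the root, it is correct with probability $1/2$. Success probability $2/3$ thus requires $(3/\sqrt q)^hn_h\ge1/3$.
\end{proof}

\subsection{The control problem}
Fix a realization of the tree. The state is $X=(w_0,w_1,\dots,w_h)$, with $w_0\in\R$ and $w_j\in\R^{q^2}$ for $j\ge1$. The initial state is $x=(1,0,\dots,0)$. Put $\tau=8^{h+1}hq^2$, $T=2h\tau$ and $A=C^i=Q=0$. On the interval $I_j=[(2j-2)\tau,(2j-1)\tau]$, let $B_t$ be $\sin(\pi t/\tau)$ times the projection onto $w_j$. Elsewhere let $B_t=0$.

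The noise after $I_j$ selects a child. Let $\xi_j=(W^1_{2j\tau}-W^1_{(2j-1)\tau})/\sqrt\tau$, and let $\Phi$ be the standard normal distribution function. The integer part of $2q^2\Phi(\xi_j)$ selects uniformly one of the $2q^2$ children. The fractional part $u_j$ is uniform on $[0,1)$ and independent of this choice. We obtain a path from the root to a leaf, with signs $b_0,\dots,b_h$.

Along this path, define linear functions of the state by $\alpha_0=\beta_0=w_0$ and
\[
(\alpha_j,\beta_j)=\begin{cases}\big(\alpha_{j-1},\,w_j(\mu)\big)&\text{for the left child }\mu,\\\big((\mathcal Ww_j)(\nu),\,\beta_{j-1}\big)&\text{for the right child }\nu.\end{cases}
\]
Put $d_j=\beta_j-b_j\alpha_j$. Then $d_h=\ell^\top X$, where $|\ell|\le2$ and $\ell$ depends only on the leaf and its sign. Fix $\rho\in C_c^\infty(0,1)$ with $0\le\rho\le2$ and $\int\rho=1$, and define
\[
G=2^{-h-2}\varrho_h\,\ell\ell^\top,\qquad\varrho_j=\rho(u_1)\cdots\rho(u_j),\quad\varrho_0=1.
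\]
Then $0\preceq G\preceq I$. Moreover $G$ is smooth in $(\xi_1,\dots,\xi_h)$, because it vanishes near every point where the leaf changes. A query reveals at most one leaf sign, even if it also returns all derivatives of $G$.

\begin{proposition}\label{prop:gap}
This problem has size $6T^2$. If $b_0=1$, then $x^\top Y_0\le8^{-h}/4$. If $b_0=-1$, then $x^\top Y_0\ge8^{-h}$.
\end{proposition}

\begin{proof}
Assumptions (A1) and (A2) are immediate. The objective is strongly convex in $U$, so it has a minimizer for every initial state. The minimizer satisfies $U_t=-B_t^\top Y_t$ with $Y_t=\E[GX_T\mid\F_t]$, and martingale representation gives a solution of~\eqref{eq:fbsde}. For a unit initial state, comparison with $U=0$ yields $\E[X_T^\top GX_T]+\E\int|U_t|^2\ud t\le1$. Hence $\E|Y_t|^2\le1$, $\E\int|Z_t|^2\ud t\le1$ and $\E|X_t|^2\le2+2T$. This proves (A3).

Take any adapted control, and evaluate $d_j$ at the terminal state. The block $w_j$ is fixed by time $(2j-1)\tau$, before the child is selected. Let $\mathbf f,\mathbf g$ be the signs of the children of the current node. By~\eqref{eq:bent} and the orthogonality of $\mathcal W$,
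\begin{align}
\E[\rho(u_j)d_j^2\mid\F_{(2j-1)\tau}]
&=\frac{|w_j-\alpha_{j-1}\mathbf f|^2+|\mathcal Ww_j-\beta_{j-1}\mathbf g|^2}{2q^2}\nonumber\\
&=\frac{|w_j-\alpha_{j-1}\mathbf f|^2+|w_j-b_{j-1}\beta_{j-1}\mathbf f|^2}{2q^2}\ \ge\ \frac{d_{j-1}^2}4.\label{eq:step}
\end{align}
The last step uses $|\mathbf f|^2=q^2$ and minimizes over $w_j$. If $b_0=-1$, then $d_0=2$, and iterating~\eqref{eq:step} gives $\E[\varrho_hd_h^2]\ge4^{1-h}$. So $\E[X_T^\top GX_T]\ge8^{-h}$ for every control.

If $b_0=1$, use $U_t=\frac2\tau\sin(\pi t/\tau)\,\alpha_{j-1}\mathbf f$ in block $j$ during $I_j$. This produces $w_j=\alpha_{j-1}\mathbf f$. By~\eqref{eq:bent} and induction, $d_j=0$ and $|\alpha_j|=1$ for all $j$. The terminal cost vanishes, and $\int|U_t|^2\ud t=2hq^2/\tau=8^{-h}/4$. Both claims follow because $x^\top Y_0$ is twice the optimal cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
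Take the largest $h$ with $6T^2\le s$. Since $T=2^{O(h)}$, this $h$ is at least a constant multiple of $\log s$. We have $1/s\le8^{-h}/4$, so by Proposition~\ref{prop:gap} an estimate of $Y_0$ within $1/s$ determines $b_0$. By Proposition~\ref{prop:tree}, the expected number of queries, averaged over the random tree, is at least $\frac13(2^h/3)^h\ge s^{c\log s}$. Some realization of the tree requires at least this many.
\end{proof}

\begin{remark}
In these problems the dynamics and the law of the noise are known, and computation between queries is free. Exact scores, time-reversed simulation and neural-network regression therefore cannot evade the bound. The bound does depend on the queries being classical. By~\eqref{eq:bent}, $\operatorname{diag}(\mathbf g)\,\mathcal W\operatorname{diag}(\mathbf f)\mathbf 1=b\mathbf 1$. Two quantum phase queries to the children thus implement one to the parent, and $2^h\le s$ controlled quantum queries find $b_0$.
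\end{remark}

\begin{remark}[Computational limitations]
The two bounds match up to the constant in the exponent. That constant is very large in Algorithm~\ref{alg}, and we do not propose the algorithm as a practical solver. The results describe the case where all parameters grow together. For a fixed problem and accuracy $\varepsilon\to0$, our bound $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ is not claimed to be sharp. The continuous-time theorem excludes unbounded coefficients and control in the diffusion term. For nonlinear fine-tuning, Theorem~\ref{thm:lin} covers one bounded, well-conditioned Newton step in discrete time, and we make no claim about the full optimization.
\end{remark}

\end{document}
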